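# LIMITING COVERAGE OF FIXED-WIDTH SEQUENTIAL CONFIDENCE INTERVALS IN RADIAL KERNEL REGRESSION WITH AN ARBITRARY DESIGN

Claude

*Autonomous unpublished manuscript*

## Summary

Let $I_{N,d}(x)$ be Isogai's sequential interval of width $2d$ and nominal level $\alpha$ for $m(x)=\mathrm E[Y|X=x]$, computed with bandwidths $n^{-r/p}$ and a radial, nonincreasing, rapidly decreasing kernel. We allow $X$ to have any distribution on $R^p$. Under moment and continuity conditions on $Y$ given $X$, we study the probability that the interval covers the kernel-smoothed value of $m$, or $m(x)$ itself when the bias is negligible. For the variance-optimal gain and a continuous kernel it is shown that, at almost every point of the design, this probability either has no limit as $d\to0$ or tends to one of $p+1$ explicit numbers $\alpha_0<\cdots<\alpha_p=\alpha$. The limit $\alpha_s$ occurs exactly when the probability of a small ball is regularly varying with the integer index $s$.

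*Key words and phrases:* Recursive estimator, sequential confidence intervals, singular design, regular variation, tangent measure, rectifiability.

## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\cdots$ be independent copies of a random vector $(X,Y)$ in $R^p\times R$. We call the distribution $\mu$ of $X$ the design, and write $F_x(h)=\mathrm P\{\|X-x\|\le h\}$. Isogai [11] estimated $m(x)=\mathrm E[Y|X=x]$ by a recursive kernel estimator $m_n(x)$ with gain $a/n$, which for $a=1$ is that of Ahmad and Lin [1]. He stopped it at a time $N$ of the type of Chow and Robbins [7]. Assuming a smooth density, he proved that

$$\mathrm P\{|m_N(x)-m(x)|\le d\}\to\alpha\qquad\text{as } d\to0 .\tag{1.1}$$

His stopping rule contains the constant $\int_{R^p}K^2(u)du$, and so presumes that the regressors fill $R^p$. In multiple regression they often do not. Some may be discrete, some may be functions of the others, or the vector may lie on a fractal set. The procedure can still be run, and point estimation is known to need no density: see Stone [17] and, for recursive estimators, Greblicki and Pawlak [10] and Walk [19]. We ask which limits can replace $\alpha$ in (1.1), and for which designs there is a limit at all.

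The distribution theory that we know of without a density concerns fixed sample sizes. Bickel and Li [4] treated designs on smooth manifolds. Ferraty, Mas and Vieu [9] and, for recursive estimators, Amiri, Crambes and Thiam [2] obtained normal limits by assuming that $F_x(th)/F_x(h)$ converges as $h\to0$. Schafgans and Zinde-Walsh [16] gave an example of a design and a point at which a normalized kernel moment has no limit.

We impose no condition on $\mu$. The kernel is radial, nonincreasing and rapidly decreasing, and $h_n=n^{-r/p}$. The conditional fourth moment of $Y$ is bounded, and the conditional mean and variance are continuous at $x$, the variance being positive there. Coverage refers to the smoothed value of $m$, and also to $m(x)$ when the bias is negligible.

We first show that only one choice in this family is asymptotically consistent for all designs at all points with $\liminf h^{-p}F_x(h)>0$. It is the window kernel with $a=1-r$, the gain that also minimizes the asymptotic variance in [11]. For this gain and every continuous kernel we then prove the following at $\mu$-almost every $x$.

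* The coverage probability converges if and only if $F_x$ is regularly varying with an index $s\in\{0,1,\cdots,p\}$. The limit is then an explicit number $\alpha_s$.
* It cannot settle near any other value, and the size of the excluded neighbourhood does not depend on the design.
* If $F_x(h)$ is of exact order $h^s$ almost everywhere, with $0<s<p$, then convergence almost everywhere is equivalent to $s$ being an integer and $\mu$ being rectifiable.

For the Gaussian kernel and $\alpha=0.95$ the possible limits are $0.950,\ 0.901,\ 0.834,\ 0.756,\cdots$, in codimensions $0,1,2,3,\cdots$. Other gains are treated only in the first result, and nonradial kernels are not treated.

The sufficiency of regular variation is a sequential counterpart of [2] and [9]. That its index is an integer almost everywhere goes back to Marstrand [13] and Preiss [15]. The new point is necessity: the convergence of one ratio of kernel moments forces regular variation almost everywhere, with no doubling or density assumption. We use the tangent measures of [15]. The passage through uniformly distributed measures follows Chousionis, Garnett, Le and Tolsa [6] and Tolsa and Toro [18], who treat particular kernels and measures with positive finite densities of a given integer dimension. Mercerian theorems ([5], Chapter 5) give related conclusions at a single point, under conditions on the complex zeros of a Mellin transform. By comparing different points we need only the real zeros.

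Section 2 contains the notation and the measure-theoretic lemmas. The stopping time is analysed in Section 3, where the theorems are proved.

## 2. Preliminaries and auxiliary lemmas

The first of the following conditions is in force throughout.

(K1) $K(u)=k(\|u\|)$ is a probability density on $R^p$, where $k:[0,\infty)\to[0,\infty)$ is nonincreasing and right-continuous, and $t^jk(t)\to0$ as $t\to\infty$ for every $j$.

(K2) $k$ is continuous.

The Gaussian kernel and the spherical Epanechnikov and biweight kernels satisfy both. We call $K$ a window kernel if $k$ takes only one nonzero value. Fix

$$0<r<1,\qquad \tau=p/r>p,\qquad h_n=n^{-1/\tau},\qquad (1-r)/2<a\le1 .$$

For a given $x$ put $K_n=K((x-X_n)/h_n)$. Starting from a constant $f_0>0$ and $q_0=g_0=0$, the estimators of [11] are

$$(f_n,q_n,g_n)=\Big(1-\frac an\Big)(f_{n-1},q_{n-1},g_{n-1})+\frac an\,h_n^{-p}K_n\,(1,Y_n,Y_n^2),\tag{2.1}$$

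$$m_n(x)=q_n/f_n,\qquad v_n(x)=g_n/f_n-m_n^2(x),$$

where a quotient with zero denominator is zero. The smoothed value of $m$ is $\bar m_n(x)=\mathrm E[q_n]/\mathrm E[f_n]$. We consider points $x$ satisfying the following conditions.

(A1) $\liminf_{h\to0}h^{-p}F_x(h)>0$.

(A2) $\mathrm E[Y^4|X=u]$ is bounded in $u$, the functions $m(u)$ and $v(u)=\mathrm{Var}[Y|X=u]$ are continuous at $x$, and $v(x)>0$.

Under (A1) the lower and upper local dimensions

$$\underline s(x)=\liminf_{h\to0}\frac{\log F_x(h)}{\log h},\qquad \overline s(x)=\limsup_{h\to0}\frac{\log F_x(h)}{\log h}$$

lie in $[0,p]$. We say that $F_x$ is regularly varying with index $s$ if $F_x(th)/F_x(h)\to t^s$ as $h\to0$ for all $t>0$. The letters $C,C_0,C_1,\cdots$ denote positive constants, and $\mathbb B(y,t)$ is the closed ball with centre $y$ and radius $t$.

Let $\gamma_1=1$ and $\gamma_n=\prod_{j=2}^n(1-a/j)$. Then $\gamma_n=\gamma n^{-a}(1+O(1/n))$ for some $\gamma>0$. Put

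$$b=a+r-1,\qquad w_j=\gamma j^{r-1}/\gamma_j=j^b(1+O(1/j))\quad(j\ge1),$$

and $w_0=(1-a)\gamma f_0/a$, $K_0=1$, $Y_0=0$. Define

$$S_n^{(i)}=\sum_{j=0}^n w_jK_j(Y_j-m(x))^i\quad(i=0,1,2),\qquad T_n=S_n^{(0)} .$$

Solving (2.1) we find, when $T_n>0$,

$$nh_n^pf_n=\frac{aT_n}{w_n},\qquad m_n(x)-m(x)=\frac{S^{(1)}_n}{T_n},\qquad v_n(x)=\frac{S_n^{(2)}}{T_n}-\Big(\frac{S_n^{(1)}}{T_n}\Big)^2.\tag{2.2}$$

Next we introduce the ratio that will govern the coverage probability. Set

$$c_0=k(0),\qquad c_s=\int_0^\infty k^2(t)t^{s-1}dt\Big/\int_0^\infty k(t)t^{s-1}dt\quad(s>0),$$

so that $c_p=\int K^2(u)du$. For a bounded, rapidly decreasing function $\psi$ on $[0,\infty)$ let

$$\tilde\psi(t)=\int_0^1\psi(tw^{1/\tau})dw,\qquad\text{so that}\quad|\tilde\psi(t)|\le C(1+t)^{-\tau}.\tag{2.3}$$

Let $\mathcal M$ be the class of nonzero Borel measures $\nu$ on $R^p$ with $\int(1+\|u\|)^{-\tau}\nu(du)<\infty$. For $\nu\in\mathcal M$ and $y$ in its support $\operatorname{spt}\nu$, put

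$$F_y(t)=\nu(\mathbb B(y,t)),\qquad[\psi]_y(h)=\int\tilde\psi(\|u-y\|/h)\,\nu(du),\qquad R_y(h)=\frac{[k^2]_y(h)}{[k]_y(h)}\in(0,c_0].$$

We add a superscript $\nu$ when necessary. The symbols $F_x$ and $R_x$ always refer to $\mu$.

Under (K2) the functions $\widetilde{k^i}$ $(i=1,2)$ are continuous and nonincreasing. Hence $\widetilde{k^i}(t)=\omega_i([t,\infty))$ for finite measures $\omega_i$ on $(0,\infty)$. Fubini's theorem gives

$$[k^i]_y(h)=\int F_y(ht)\,\omega_i(dt),\tag{2.4}$$

and $\int t^z\omega_i(dt)=z\tau(\tau-z)^{-1}\int_0^\infty k^i(t)t^{z-1}dt$ for $0<z<\tau$. Therefore

$$\int t^z\omega_2(dt)=c_z\int t^z\omega_1(dt)\in(0,\infty)\qquad\text{for }0\le z<\tau .\tag{2.5}$$

We shall use three known results. A measure is $s$-rectifiable if it is absolutely continuous with respect to the Hausdorff measure $\mathcal H^s$ and is carried by countably many Lipschitz images of $R^s$.

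**LEMMA 2.1.** (i) ([14], Chapter 2). *Condition* (A1) *holds at $\mu$-almost every $x$. For each Borel set $A$ and $\mu$-almost every $x\in A$ we have $\mu(\mathbb B(x,h)\setminus A)=o(F_x(h))$ as $h\to0$.*

(ii) (Kirchheim and Preiss [12]). *Let $\nu\neq0$ be a locally finite measure on $R^p$ such that, for every $t>0$, $\nu(\mathbb B(y,t))$ is the same for all $y\in\operatorname{spt}\nu$. Then for some integer $\ell\in[0,p]$, $\nu$ is a constant multiple of $\mathcal H^\ell$ restricted to $\operatorname{spt}\nu$, and near $\nu$-almost every point the support is an $\ell$-dimensional analytic submanifold.*

(iii) ([18]; [14], Chapter 17). *Let $s$ be an integer with $0<s<p$, and suppose that*

$$0<\liminf_{h\to0}h^{-s}F_x(h)\le\limsup_{h\to0}h^{-s}F_x(h)<\infty\qquad\mu\text{-a.e.}\tag{2.6}$$

*Then $\mu$ is $s$-rectifiable if and only if $h^{-s}F_x(h)-(2h)^{-s}F_x(2h)\to0$ $\mu$-a.e. In that case $\lim_{h\to0}h^{-s}F_x(h)$ exists $\mu$-a.e.*

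The next lemma turns a bound on $R_y$ into a bound on the growth of $F_y$.

**LEMMA 2.2.** *Assume* (K2). *Then $c_s$ is continuous and strictly decreasing in $s\ge0$. Moreover, let $\nu\in\mathcal M$, $y\in\operatorname{spt}\nu$ and $0<s<\tau$.*

(i) *If $R_y(h)\le c_s$ for all small $h$, then $F_y(h)=O(h^s)$ as $h\to0$.*

(ii) *If $R_y(h)\ge c_s$ for all $h>0$, then*

$$F_y(\lambda h)\le C\lambda^sF_y(h)\qquad\text{for all }\lambda\ge1,\ h>0,\tag{2.7}$$

*where $C$ depends only on $k$, $s$ and $\tau$. If $\nu$ is finite and $R_y(h)\ge c_s$ for all small $h$, then* (2.7) *holds with some $C$.*

**PROOF.** For $s>0$ we have $0<c_s<k(0)$. The function $\kappa=k(k-c_s)$ is positive near $0$, nonnegative on some interval $[0,t_0]$ and nonpositive beyond it, and $\int_0^\infty\kappa(t)t^{s-1}dt=0$. Hence for $z>s$

$$\int_0^\infty\kappa(t)t^{z-1}dt=\int_0^\infty\kappa(t)t^{s-1}(t^{z-s}-t_0^{z-s})dt<0,$$

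that is, $c_z<c_s$. Continuity is clear for $s>0$. At $s=0$ it follows from $s\int_0^\infty k^i(t)t^{s-1}dt\to k^i(0)$.

Define

$$H(t)=t^{-s}\int_0^t\kappa(u)u^{s-1}du=-t^{-s}\int_t^\infty\kappa(u)u^{s-1}du,\qquad H(0)=\kappa(0)/s>0 .$$

This function is continuous, nonnegative and rapidly decreasing. Put $G(h)=[H]_y(h)$. For some $\varepsilon\in(0,1)$ we have

$$F_y(\varepsilon h)\le CG(h)\qquad\text{for all }h>0.\tag{2.8}$$

Since $h^{-s}H(t/h)=\int_h^\infty\kappa(t/z)z^{-s-1}dz$, we get for $h<h'$

$$h^{-s}G(h)-h'^{-s}G(h')=\int_h^{h'}(R_y(z)-c_s)\,[k]_y(z)\,z^{-s-1}dz .\tag{2.9}$$

In case (i), (2.9) shows that $h^{-s}G(h)$ is bounded as $h\to0$, and (2.8) gives the assertion.

In case (ii), (2.9) yields $G(\lambda h)\le C_0\lambda^sG(h)$ for all $\lambda\ge1$ and $h>0$. Under the first hypothesis $C_0=1$. Under the second we use in addition that $G$ is bounded above and away from zero on each half-line $[h_0,\infty)$. By (2.8),

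$$F_y(\lambda h)\le C_1\lambda^sG(h).\tag{2.10}$$

For $\Lambda\ge1$, (2.3) and (2.10) give

$$G(h)\le CF_y(\Lambda h)+C\sum_{j\ge0}(2^j\Lambda)^{-\tau}F_y(2^{j+1}\Lambda h)\le CF_y(\Lambda h)+C_2\Lambda^{s-\tau}G(h).$$

Choose $\Lambda$ with $C_2\Lambda^{s-\tau}\le1/2$. Then $G(h/\Lambda)\le2CF_y(h)$, and (2.10) applied to $\lambda\Lambda$ and $h/\Lambda$ gives (2.7). ∎

The following lemma is the main step.

**LEMMA 2.3.** *Assume* (K2). *Let $\nu\in\mathcal M$ and $0<s<\tau$. If $R_y(h)=c_s$ for all $y\in\operatorname{spt}\nu$ and $h>0$, then $s\in\{1,\cdots,p\}$ and $F_y(t)=Ct^s$ for all $y\in\operatorname{spt}\nu$ and $t>0$.*

**PROOF.** By Lemma 2.2, for each $y\in\operatorname{spt}\nu$ there is a constant $C_y$ such that

$$F_y(t)\le C_yt^s\quad(t>0),\qquad F_y(t)\ge C_y^{-1}t^s\quad(0<t\le1).\tag{2.11}$$

Put $\omega=\omega_2-c_s\omega_1$. By (2.4) and (2.5), each $F_y$ and the function $t^s$ solve the linear equation

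$$\int\Delta(ht)\,\omega(dt)=0\qquad\text{for all }h>0.\tag{2.12}$$

We claim that a right-continuous solution $\Delta$ vanishes identically if

$$\int_0^\infty|\Delta(h)|h^{-z-1}dh<\infty\tag{2.13}$$

for all $z$ in a nonempty open interval $J\subset(0,\tau)\setminus\{s\}$. Indeed, multiplying (2.12) by $h^{-z-1}$ and integrating, we obtain from Fubini's theorem

$$\int_0^\infty\Delta(h)h^{-z-1}dh\cdot(c_z-c_s)\int t^z\omega_1(dt)=0\qquad(z\in J).$$

Since $c_z\ne c_s$, the first factor vanishes on $J$. The claim follows from the uniqueness theorem for two-sided Laplace transforms.

First take $\Delta=F_y-F_{y'}$ with $y,y'\in\operatorname{spt}\nu$. By (2.11), the part of (2.13) over $(0,1)$ is finite for $z<s$. The symmetric difference of $\mathbb B(y,h)$ and $\mathbb B(y',h)$ lies in the shell $\{u:|\,\|u-y\|-h|\le\|y-y'\|\}$. Thus

$$\int_1^\infty|\Delta(h)|h^{-z-1}dh\le C\int(1+\|u-y\|)^{-z-1}\nu(du),$$

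and by (2.11) this is finite for $z>s-1$. The claim with $J=(\max(s-1,0),s)$ shows that $F_y=F$ does not depend on $y$.

Now Lemma 2.1(ii) applies. Evaluating $F$ at a point near which the support is a manifold, we get $F(t)=Ct^\ell+O(t^{\ell+1})$ as $t\to0$. By (2.11), $s=\ell$.

Finally take $\Delta(t)=F(t)-Ct^s$. It solves (2.12), and it is $O(t^{s+1})$ at zero and $O(t^s)$ at infinity. The claim with $J=(s,\min(s+1,\tau))$ gives $\Delta=0$. ∎

**LEMMA 2.4.** *Assume* (K2), *and let $0<\sigma<\tau$. Let $\nu_j$ be measures with $\nu_j(\mathbb B(0,1))=1$ and $\nu_j(\mathbb B(0,t))\le Ct^\sigma$ for all $t\ge1$ and all $j$. Then a subsequence converges vaguely to some $\nu\in\mathcal M$. Along it, every $y\in\operatorname{spt}\nu$ is a limit of points $y_j\in\operatorname{spt}\nu_j$, and for any such points $R^{\nu_j}_{y_j}(h)\to R^\nu_y(h)$ for all $h>0$.*

**PROOF.** The measures are uniformly bounded on compact sets, so a vague limit $\nu$ exists along a subsequence. It satisfies $\nu(\mathbb B(0,1))\ge1$ and the same growth bound. Each open ball about $y$ has positive $\nu_j$-measure for large $j$, which provides the points $y_j$.

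The integrands $\widetilde{k^i}(\|u-y_j\|/h)$ are continuous and converge uniformly. By (2.3) their $\nu_j$-integrals over $\|u\|>\Lambda$ are $O(\Lambda^{\sigma-\tau})$ uniformly in $j$. Hence the numerator and the denominator of $R^{\nu_j}_{y_j}(h)$ converge to those of $R_y^\nu(h)$. ∎

**LEMMA 2.5.** *Assume* (K2). *There is a Borel set $\mathcal X_\mu$ of $\mu$-measure one, depending only on $\mu$, $k$ and $\tau$, whose points $x$ satisfy* (A1) *and have the following property. If $\liminf_{h\to0}R_x(h)>c_\tau$, then every sequence $\eta_j\downarrow0$ has a subsequence along which the measures*

$$\nu_j(\cdot)=\mu(x+\eta_j\,\cdot)/F_x(\eta_j)$$

*converge vaguely to some $\nu\in\mathcal M$ with $0\in\operatorname{spt}\nu$ and*

$$\liminf_{\eta\to0}R_x(\eta)\le R_y^\nu(h)\le\limsup_{\eta\to0}R_x(\eta)\qquad\text{for all }y\in\operatorname{spt}\nu,\ h>0.\tag{2.14}$$

**PROOF.** For rationals $z_1<z_2$ and integers $l\ge1$ consider the closed sets

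$$A=\{u\in\operatorname{spt}\mu:\ z_1\le R^\mu_u(h)\le z_2\ \text{ for all }h\le1/l\}.$$

Let $\mathcal X_\mu$ consist of the points $x$ that satisfy (A1) and the relation $\mu(\mathbb B(x,h)\setminus A)=o(F_x(h))$ for each of these sets containing $x$. By Lemma 2.1(i), $\mu(\mathcal X_\mu)=1$.

Let $x\in\mathcal X_\mu$ and $\liminf R_x>c_\tau$. For some $\sigma\in(0,\tau)$ we have $R_x(h)\ge c_\sigma$ for small $h$. Lemma 2.2(ii) then gives $\nu_j(\mathbb B(0,t))\le Ct^\sigma$ for $t\ge1$, and $\nu_j(\mathbb B(0,t))\ge C^{-1}t^\sigma$ for $t\le1$. So Lemma 2.4 yields a limit $\nu$, and $0\in\operatorname{spt}\nu$.

Take rationals $z_1<\liminf R_x$ and $z_2>\limsup R_x$, and take $l$ such that $x\in A$. For each fixed $t$,

$$\mu(\mathbb B(x,t\eta_j)\setminus A)=o(F_x(t\eta_j))=o(F_x(\eta_j)).$$

Hence the restrictions of $\nu_j$ to $(A-x)/\eta_j$ also converge to $\nu$. Every $y\in\operatorname{spt}\nu$ is therefore a limit of points $y_j$ with $x+\eta_jy_j\in A$. For large $j$,

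$$R_{y_j}^{\nu_j}(h)=R^\mu_{x+\eta_jy_j}(\eta_jh)\in[z_1,z_2].$$

By Lemma 2.4, $R_y^\nu(h)\in[z_1,z_2]$, which proves (2.14). ∎

## 3. Main results

Fix $0<\alpha<1$, and let $D$ satisfy $2\Phi(D)-1=\alpha$, where $\Phi$ is the standard normal distribution function. The stopping time $N=N(d)$ of [11] is the first $n\ge1$ with

$$\frac{d^2nh_n^p}{D^2B}\ge\frac{v_n(x)}{f_n}>0,\qquad\text{where }B=\frac{a^2c_p}{2a+r-1},\tag{3.1}$$

and $I_{N,d}(x)=[m_N(x)-d,\ m_N(x)+d]$. The constant $B$ is smallest for $a=1-r$. In that case $B=ac_p$ and $w_j\to1$, so the weights are asymptotically those of Devroye and Wagner [8].

We consider the two coverage probabilities

$$\pi_x(d)=\mathrm P\{m(x)\in I_{N,d}(x)\},\qquad\bar\pi_x(d)=\mathrm P\{\bar m_N(x)\in I_{N,d}(x)\}.$$

They are linked by the condition that the bias be negligible:

(A3) $(nh_n^p\,\mathrm E[f_n])^{1/2}(\bar m_n(x)-m(x))\to0$ as $n\to\infty$.

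Put $\Psi(z)=2\Phi(D(c_p/z)^{1/2})-1$ for $z>0$ and $\Psi(0)=1$. This function is continuous and strictly decreasing. Define

$$\alpha_s=\Psi(c_s)=2\Phi\big(D(c_p/c_s)^{1/2}\big)-1\qquad(0\le s\le p).$$

Under (K2), $\alpha_s$ increases strictly to $\alpha_p=\alpha$. The ratio $c_p/c_s$ equals $2^{-(p-s)/2}$ for the Gaussian kernel and $(s+4)/(p+4)$ for the Epanechnikov kernel.

**LEMMA 3.1.** *Let $a=1-r$, and assume* (A1) *and* (A2). *Then $N<\infty$ with probability one, and there is an increasing bijection $d\mapsto h(d)$ of $(0,\infty)$ such that, as $d\to0$,*

$$\bar\pi_x(d)=\Psi(R_x(h(d)))+o(1),\qquad\pi_x(d)\le\bar\pi_x(d)+o(1).\tag{3.2}$$

*If* (A3) *also holds, then $\pi_x(d)=\bar\pi_x(d)+o(1)$.*

**PROOF.** Write $v=v(x)$, $L=D^2c_pv/d^2$, $e_n^{(i)}=\mathrm E[S_n^{(i)}]$ and $t_n=e_n^{(0)}$. For $i=1,2$ let

$$\phi_i(z)=\int k^i(\|u-x\|z^{1/\tau})\mu(du).$$

These functions are positive, bounded and nonincreasing, with $\phi_i(j)=\mathrm E[K_j^i]$ and $\phi_2\le k(0)\phi_1$. By (A1), $\phi_1(j)\ge Ch_j^p$. So $t_n\uparrow\infty$, with bounded increments $\delta_n=t_n-t_{n-1}$.

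Define $h(d)$ by $\int_0^{h(d)^{-\tau}}\phi_1(z)dz=L$. We have $\int_0^{h^{-\tau}}\phi_i(z)dz=h^{-\tau}[k^i]_x(h)$ and $\sum_{j=1}^n\phi_i(j)=\int_0^n\phi_i(z)dz+O(1)$. It follows that, for any integers $n_0=n_0(d)$ with $t_{n_0}/L\to1$,

$$\sum_{j=1}^{n_0}\phi_2(j)=LR_x(h(d))+o(L).\tag{3.3}$$

If $\psi$ is bounded and continuous at $x$, then $\mathrm E[K_j|\psi(X_j)-\psi(x)|]=o(\phi_1(j))$, because $k(\varepsilon/h_j)=o(h_j^p)$ for each $\varepsilon>0$. By (A2) this gives

$$e_j^{(1)}-e_{j-1}^{(1)}=o(\delta_j),\qquad e_j^{(2)}-e_{j-1}^{(2)}=(v+o(1))\delta_j,\tag{3.4}$$

$$\mathrm{Var}[w_jK_j(Y_j-m(x))]=v\phi_2(j)+o(\delta_j).\tag{3.5}$$

The $j$-th term of each $S_n^{(i)}$ has variance at most $C\delta_j$, and $\sum\delta_j/t_j^2<\infty$. Kolmogorov's strong law and Kolmogorov's inequality therefore yield

$$t_n^{-1}(S_n^{(0)},S_n^{(1)},S_n^{(2)})\to(1,0,v)\quad\text{a.s.},\qquad\max_{t_n\le2L}|S_n^{(i)}-e_n^{(i)}|=O_P(L^{1/2}).\tag{3.6}$$

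We now locate $N$. Put $U_n=vT_n/(w_nv_n(x))$ if $v_n(x)>0$, and $U_n=0$ otherwise. By (2.2) and (3.1), $N$ is the first $n$ with $U_n\ge L$. By (3.6), $U_n/t_n\to1$ a.s. Hence, with probability one, $N<\infty$, and $N\to\infty$ and $t_N/L\to1$ as $d\to0$.

To sharpen this, let $\Gamma(z_0,z_1,z_2)=vz_0^3/(z_0z_2-z_1^2)$, so that $w_nU_n=\Gamma(S_n^{(0)},S_n^{(1)},S_n^{(2)})$ when $v_n(x)>0$. The function $\Gamma$ is homogeneous of degree one and smooth near the ray through $(1,0,v)$, on which its gradient is $(2,0,-1/v)$. For large $n$ put $u_n=\Gamma(e_n^{(0)},e_n^{(1)},e_n^{(2)})$. The mean value theorem, (3.4), (3.6) and the bound $t_n(w_n-1)=O(1)$ give

$$u_n-u_{n-1}=(1+o(1))\delta_n,\qquad\max_{L/2\le t_n\le2L}|U_n-u_n|=O_P(L^{1/2}).$$

Choose a nonrandom $n_0$ with $u_{n_0}=L+O(1)$; then $t_{n_0}/L\to1$. From $U_{N-1}<L\le U_N$ we get $u_N-u_{n_0}=O_P(L^{1/2})$. Hence, using (3.4) again,

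$$t_N-t_{n_0}=O_P(L^{1/2}),\qquad e_N^{(1)}-e_{n_0}^{(1)}=o_P(L^{1/2}).\tag{3.7}$$

Let $M_n=S_n^{(1)}-e_n^{(1)}$. As in the usual proof of Anscombe's theorem [3], we apply Kolmogorov's inequality on the range $|t_n-L|\le\varepsilon L$ and let $\varepsilon\to0$. This shows that $M_N-M_{n_0}=o_P(L^{1/2})$. Since $\bar m_n(x)-m(x)=e_n^{(1)}/t_n\to0$, we obtain from (3.6) and (3.7)

$$T_N(m_N(x)-\bar m_N(x))=M_N-\frac{e_N^{(1)}}{t_N}(T_N-t_N)=M_{n_0}+o_P(L^{1/2}),$$

$$T_N(m_N(x)-m(x))=M_{n_0}+e_{n_0}^{(1)}+o_P(L^{1/2}).$$

Also $dT_N/(vL)^{1/2}\to Dc_p^{1/2}$ a.s.

It suffices to consider sequences $d\to0$ along which $R_x(h(d))\to z\in[0,c_0]$ and $e_{n_0}^{(1)}/(vL)^{1/2}\to\theta\in[-\infty,\infty]$. By (3.3) and (3.5), the variance of $M_{n_0}/(vL)^{1/2}$ tends to $z$. The third absolute moments of the terms of $M_{n_0}$ sum to $O(L)$. So $M_{n_0}/(vL)^{1/2}$ converges in law to a centred normal variable $Z$ with variance $z$, and $\bar\pi_x(d)\to\Psi(z)$.

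If $z>0$, then $\pi_x(d)\to\mathrm P\{|Z+\theta|\le Dc_p^{1/2}\}\le\Psi(z)$. If $z=0$, then $\Psi(z)=1$ and the inequality in (3.2) is trivial. Finally, (A3) means that $e_n^{(1)}=o(t_n^{1/2})$. Then $\theta=0$, and $\pi_x(d)\to\Psi(z)$ in both cases. ∎

*Remark 3.1.* In the setting of Lemma 3.1, (A3) holds whenever

$$\int_{u\ne x}(m(u)-m(x))^2\|u-x\|^{-\tau}\mu(du)<\infty .$$

Indeed, $\sum_{j\ge1}k(tj^{1/\tau})\le Ct^{-\tau}$, so the numbers $\varepsilon_j=\mathrm E[K_j(m(X_j)-m(x))^2]$ are summable. Schwarz's inequality gives $|e_n^{(1)}-e_l^{(1)}|\le C(t_n\sum_{j>l}\varepsilon_j)^{1/2}$ for $n>l$, and (A3) follows. For Lipschitz $m$ the integral is finite if $r>p/(\underline s(x)+2)$. In particular it is finite for every design when $p=1$ and $r>1/2$.

Our first theorem singles out the gain $a=1-r$.

**THEOREM 3.1.** *Assume* (K1), *and let $(1-r)/2<a\le1$. We have $\bar\pi_x(d)\to\alpha$ for every distribution of $(X,Y)$ and every $x$ satisfying* (A1) *and* (A2) *if and only if $a=1-r$ and $K$ is a window kernel.*

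**PROOF.** For a window kernel $k^2=c_pk$, so $R_x\equiv c_p$. Sufficiency follows from Lemma 3.1.

For necessity fix $0<s\le p$. Let $F_x(t)=t^s$ on $[0,1]$, and let $Y$ be standard normal and independent of $X$, so that $m=\bar m_n=0$. With $\rho=s/\tau\le r$ we have $\mathrm E[K_j^i]\sim A_ij^{-\rho}$, where $A_2/A_1=c_s$. The numbers $1+b-\rho$ and $1+2b-\rho$ are positive. By Kolmogorov's strong law, $v_n(x)\to1$ a.s. and

$$T_n\sim\frac{A_1n^{1+b-\rho}}{1+b-\rho}\quad\text{a.s.},\qquad\text{while}\quad\mathrm{Var}[S_n^{(1)}]\sim\frac{A_2n^{1+2b-\rho}}{1+2b-\rho}.$$

By (2.2) and (3.1), $d^2T_N/w_N\to D^2B/a$ a.s. Since $T_n/w_n\sim Cn^{1-\rho}$, the time $N$ is a.s. asymptotically equivalent to a nonrandom integer. Liapounov's theorem and Kolmogorov's inequality now show, as above, that $Dm_N(x)/d$ has a centred normal limit with variance

$$\frac{a\,c_s(1+b-\rho)}{B(1+2b-\rho)}.$$

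Convergence of the coverage probability to $\alpha$ thus requires

$$a\,c_s(1+b-s/\tau)=B(1+2b-s/\tau)\qquad(0<s\le p).$$

Both sides are real analytic in $s>0$, so the identity holds for all $s>0$. At $s=\tau(1+b)$ it gives $b=0$, that is, $a=1-r$. It then gives $c_s\equiv c_p$, so the Mellin transform of $k^2-c_pk$ vanishes. By right-continuity, $k$ takes only the values $0$ and $c_p$. ∎

For a continuous kernel the coverage probability reflects the local dimension of the design.

**THEOREM 3.2.** *Let $a=1-r$, and assume* (K1), (K2), (A1) *and* (A2). *Then*

$$\alpha_0\le\liminf_{d\to0}\bar\pi_x(d)\le\alpha_{\underline s(x)}\le\alpha_{\overline s(x)}\le\limsup_{d\to0}\bar\pi_x(d).$$

*In particular, with no condition on the bias, $\liminf_{d\to0}\pi_x(d)<\alpha$ whenever $\underline s(x)<p$.*

**PROOF.** By Lemma 3.1 and the bound $R_x\le c_0$, it is enough to prove that $\limsup R_x\ge c_{\underline s(x)}$ and $\liminf R_x\le c_{\overline s(x)}$.

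If the first inequality failed, we would have $R_x(h)\le c_s$ for small $h$ and some $s\in(\underline s(x),\tau)$. Lemma 2.2(i) would give $F_x(h)=O(h^s)$, and so $\underline s(x)\ge s$, a contradiction.

If the second failed, we would have $R_x(h)\ge c_s$ for small $h$ and some $s\in(0,\overline s(x))$. Then (2.7) with $\lambda=1/h$ would give $F_x(h)\ge Ch^s$, and so $\overline s(x)\le s$, again a contradiction. ∎

We now come to the main result. Recall that $\mu(\mathcal X_\mu)=1$.

**THEOREM 3.3.** *Let $a=1-r$, assume* (K1) *and* (K2), *and let $\mu$ be any probability measure on $R^p$. At every $x\in\mathcal X_\mu$ satisfying* (A2), *the following statements are equivalent.*

(i) *$\bar\pi_x(d)$ converges as $d\to0$.*

(ii) *$F_x$ is regularly varying with an index $s\in\{0,1,\cdots,p\}$.*

*In that case the limit is $\alpha_s$. Under* (A3) *the same holds for $\pi_x(d)$.*

**PROOF.** Assume (ii), and fix $\sigma\in(p,\tau)$. For small $h$ we have $F_x(2h)\le2^\sigma F_x(h)$. Since $F_x\le1$, iteration gives $F_x(th)/F_x(h)\le C\max(1,t^\sigma)$ for all $t$ and $h$. By (2.4), (2.5) and dominated convergence,

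$$R_x(h)\to\int t^s\omega_2(dt)\Big/\int t^s\omega_1(dt)=c_s .$$

Lemma 3.1 gives $\bar\pi_x(d)\to\alpha_s$.

Assume (i). By Theorem 3.2, $\underline s(x)=\overline s(x)=s$ for some real $s\in[0,p]$, and the limit is $\alpha_s$. By Lemma 3.1, $R_x(h)\to c_s>c_\tau$. Let $\eta_j\downarrow0$ be arbitrary, and take the subsequence and the measure $\nu$ of Lemma 2.5. By (2.14), $R_y^\nu(h)=c_s$ for all $y\in\operatorname{spt}\nu$ and $h>0$.

If $s>0$, Lemma 2.3 shows that $s$ is an integer and that $\nu(\mathbb B(0,t))=Ct^s$.

If $s=0$, then $[\psi]_0^\nu(h)=0$ for all $h$, where $\psi=k(0)k-k^2\ge0$. Since $\tilde\psi$ is positive on some open interval, $\nu$ vanishes on a family of open annuli covering $R^p\setminus\{0\}$. So $\nu(\mathbb B(0,t))=Ct^s$ in this case too.

In both cases the spheres about the origin are $\nu$-null. Hence $F_x(t\eta_j)/F_x(\eta_j)\to Ct^s$ along the subsequence for all $t>0$, and $t=1$ shows that $C=1$. As the sequence $\eta_j$ was arbitrary, (ii) follows. The last assertion is contained in Lemma 3.1. ∎

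The remaining values are excluded uniformly over all designs.

**THEOREM 3.4.** *Let $a=1-r$, and assume* (K1) *and* (K2). *For each $\alpha'\in[0,1]\setminus\{\alpha_0,\alpha_1,\cdots,\alpha_p\}$ there is an $\varepsilon>0$, depending only on $\alpha'$, $\alpha$, $K$, $p$ and $r$, such that*

$$\limsup_{d\to0}|\bar\pi_x(d)-\alpha'|\ge\varepsilon$$

*for every distribution of $(X,Y)$ and every $x\in\mathcal X_\mu$ satisfying* (A2). *Under* (A3) *the same holds for $\pi_x(d)$.*

**PROOF.** Suppose not. Then there are distributions with designs $\mu_j$, and points $x_j\in\mathcal X_{\mu_j}$ satisfying (A2), for which the upper limit tends to zero as $j\to\infty$. By Theorem 3.2, $\alpha'\in[\alpha_0,\alpha_p]$. Hence $\alpha'=\alpha_s$ for a noninteger $s\in(0,p)$. By Lemma 3.1,

$$\varepsilon_j=\limsup_{h\to0}|R^{\mu_j}_{x_j}(h)-c_s|\to0 .$$

Take $j$ so large that $c_s-\varepsilon_j\ge c_p$. Lemma 2.5 provides $\nu_j\in\mathcal M$ with $0\in\operatorname{spt}\nu_j$ and $|R_y^{\nu_j}(h)-c_s|\le\varepsilon_j$ for all $y\in\operatorname{spt}\nu_j$ and $h>0$. Normalize it so that $\nu_j(\mathbb B(0,1))=1$.

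By Lemma 2.2(ii), $\nu_j(\mathbb B(0,t))\le Ct^p$ for $t\ge1$, with $C$ independent of $j$. Lemma 2.4 now yields $\nu\in\mathcal M$ with $R_y^\nu(h)=c_s$ for all $y\in\operatorname{spt}\nu$ and $h>0$. This contradicts Lemma 2.3. The last assertion follows from Lemma 3.1. ∎

**COROLLARY 3.1.** *Let $a=1-r$, assume* (K1) *and* (K2), *and let* (A2) *hold $\mu$-a.e. Suppose that* (2.6) *holds for some real $s\in(0,p)$.*

(i) *If $s$ is not an integer, then $\bar\pi_x(d)$ has no limit at $\mu$-almost every $x$.*

(ii) *If $s$ is an integer, then $\bar\pi_x(d)$ converges at $\mu$-almost every $x$ if and only if $\mu$ is $s$-rectifiable. The limit is then $\alpha_s<\alpha$.*

*If $m$ is Lipschitz and $r>p/(s+2)$, both statements hold for $\pi_x(d)$.*

**PROOF.** By (2.6), $s$ is the only possible index of regular variation. So (i) follows from Theorem 3.3.

Let $s$ be an integer. If $\bar\pi_x(d)$ converges a.e., Theorem 3.3 and (2.6) give $h^{-s}F_x(h)-(2h)^{-s}F_x(2h)\to0$ a.e. Then $\mu$ is rectifiable by Lemma 2.1(iii). Conversely, for a rectifiable $\mu$ the quantity $h^{-s}F_x(h)$ has a positive finite limit a.e., and Theorem 3.3 applies. The last assertion follows from Remark 3.1. ∎

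*Remark 3.2.* Each of $\alpha_0,\cdots,\alpha_p$ is attained, by the uniform distribution on a cube of the corresponding dimension. Every design with a density gives $\bar\pi_x(d)\to\alpha$ at almost every point satisfying (A2). For the Cantor distribution on the line, with Lipschitz $m$ and $r>1/2$, the probability in (1.1) has no limit at almost every such point. The exceptional null set in Theorem 3.3 cannot be removed. For any real $s\in(0,p)$, a density proportional to $\|u-x\|^{s-p}$ near $x$ gives the limit $\alpha_s$ at the single point $x$.

*Remark 3.3.* If $\tilde\psi$ is replaced by $\psi$ in Section 2, then $R_x(h)$ becomes

$$\mathrm E[K^2((x-X)/h)]\big/\mathrm E[K((x-X)/h)],$$

the ratio that enters the variance of the nonrecursive kernel estimator. Relations (2.4) and (2.5) and the bound in (2.3) remain true, and Lemmas 2.2–2.5 and the arguments about $R_x$ in Theorems 3.2 and 3.3 apply unchanged. Hence, under (K1) and (K2) and at $\mu$-almost every $x$, this ratio converges if and only if $F_x$ is regularly varying with an integer index $s$, and its limit is then $c_s$.
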